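\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathsf B}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{An Unbounded Polynomial Separation between One- and Two-Qubit Measurements for Learning from Quantum Gibbs States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of learning a local Hamiltonian from its Gibbs state depends on the measurements available to the learner. Single-qubit measurements attain the optimal $\epsilon^{-2}$ rate at high temperature and in one dimension. Near-optimal algorithms beyond these regimes use entangling measurements, and it has been unclear whether this can ever be necessary.

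We show that it can. For every $K$, we construct Hamiltonians of constant locality and bounded interaction strength per qubit that can be learned at a constant temperature from $O(\epsilon^{-2})$ copies using two-qubit Bell measurements. Every learner restricted to single-qubit measurements, however adaptive, needs more than $\epsilon^{-K}$ copies. The same lower bound holds for arbitrary collective measurements if each qubit first suffers known depolarizing noise of any fixed positive rate. Both bounds are unconditional and concern exact Gibbs states.

The key is a local Hamiltonian that consults several hidden parities one after another in imaginary time, while a copy of its Gibbs state exposes at most one of them. This lets hidden variables imitate a local field to any polynomial accuracy. Our examples are not lattice Hamiltonians, and one of their qubits has unbounded degree.
\end{abstract}

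\tableofcontents

\section{Introduction}

A system with Hamiltonian $\bm H$ in equilibrium at inverse temperature $\beta$ occupies the Gibbs state
\begin{equation}
 \bm\rho_{\bm H}=\frac{e^{-\beta\bm H}}{\Tr e^{-\beta\bm H}}.
\end{equation}
In \emph{Hamiltonian learning}, one receives copies of this state and must estimate every Pauli coefficient of $\bm H$ to within $\epsilon$. On an $n$-qubit lattice, $\widetilde O(\epsilon^{-2}\log n)$ copies suffice at any fixed temperature \cite{CAN,Ber,WYC}, and Yang \cite{Yang} recently reduced the prefactor to the optimal order $e^{O(\beta)}$. These algorithms run a quantum simulation on each copy, in regions that grow with $1/\epsilon$.

It would be much simpler to measure every qubit separately. There is good reason to hope that this costs only a constant factor. The expectation values of the terms determine $\bm H$ \cite{AAKS}, and random single-qubit measurements estimate them with constant overhead \cite{HKP}. The hope is correct at high temperature \cite{HKT} and for spin chains \cite{Chains}. Chen, Anshu, and Nguyen \cite{CAN} asked whether small measurements always suffice. Yang \cite[Section~1.3]{Yang} asked whether different measurement radii are separated information-theoretically. We consider the most basic form of these questions:
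\begin{center}
\emph{Can entangling measurements improve the rate at which a local Hamiltonian\\ is learned from its Gibbs state?}
\end{center}

\subsection{Main results}

They can, by an arbitrarily large power. Call $\bm H=\sum_a\bm H_a$ \emph{$w$-local of strength one} if each term acts on at most $w$ qubits and the norms of the terms acting on any one qubit sum to at most one. This is the quantum analogue of the bounded-width condition for graphical models \cite{KM}. Call a measurement on $N$ copies \emph{separable} if its effects are nonnegative combinations of products of single-qubit projectors. This includes all protocols that measure one qubit at a time, with any adaptivity within and across copies.

\begin{theorem}[One-qubit versus two-qubit measurements]\label{thm:main}
For every integer $K\ge1$ there are constants $w,\beta\le\poly(K)$ and a sequence of accuracies $\epsilon\to0$ with the following property. For each such $\epsilon$ there is a known family $\mathcal F_\epsilon$ of $w$-local Hamiltonians of strength one, on $n\le\epsilon^{-\poly(K)}$ qubits, such that:
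\begin{enumerate}
\item A fixed pattern of two-qubit Bell measurements and single-qubit measurements learns every $\bm H\in\mathcal F_\epsilon$ to $\ell_\infty$-error $\epsilon$, with probability $1-\delta$ and in polynomial time, from
\begin{equation}
 N=O\bigl(\epsilon^{-2}\log(1/\delta)\bigr)
\end{equation}
copies of $\bm\rho_{\bm H}$.
\item Every learner that uses separable measurements and achieves error $\epsilon$ with probability $2/3$ throughout $\mathcal F_\epsilon$ needs
\begin{equation}
 N>\epsilon^{-K}
\end{equation}
copies, regardless of its running time.
\end{enumerate}
\end{theorem}

In particular, single-qubit measurements admit no guarantee of the form $C(w,\beta)(\epsilon^{-1}\log n)^{O(1)}$ with an absolute exponent. Our second result shows that a little noise has the same effect on all measurements. Let $\mathcal N_p$ be the channel that replaces a qubit by the maximally mixed state with probability $p$.

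\begin{theorem}[Learning from noisy copies]\label{thm:noise}
For every $p\in(0,1)$, the families in Theorem~\ref{thm:main} can be chosen, with $w\le\poly(K)/p$, so that the following also holds. Every learner that knows $p$ and achieves error $\epsilon$ with probability $2/3$ from copies of $\mathcal N_p^{\otimes n}(\bm\rho_{\bm H})$ needs more than $\epsilon^{-K}$ copies, even with arbitrary collective measurements.
\end{theorem}

Many algorithms use their copies only to estimate few-body expectation values. For them, the size of the observables must grow with the precision.

\begin{corollary}\label{cor:body}
Suppose an algorithm learns $\mathcal F_\epsilon$ to error $\epsilon$ from any $\epsilon^{K/4}$-accurate estimates of the expectations of norm-one observables on at most $r$ qubits. Then $r=\Omega(K\log(1/\epsilon))$.
\end{corollary}

\paragraph{Scope.}
The questions in \cite{CAN,Yang} concern bounded-degree and lattice Hamiltonians, and we do not settle them in those settings. In our examples all qubits but one have bounded degree. The exceptional \emph{central qubit} takes part in $O_K(\epsilon^{-1/10})$ couplings, whose total strength tends to zero. The only coefficient that is hard to learn is the field on this qubit.

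\paragraph{Sketch of the construction.}
We compare two situations. In the first, a small field biases the central qubit. In the second there is no field, but the central qubit is weakly coupled to a collection of hidden bits with a slightly non-uniform distribution. Bell measurements read these bits and tell the two situations apart. Under single-qubit measurements the situations agree to order $\epsilon^K$, even though the learner also measures every qubit that stores, biases, or transmits the hidden bits.

\subsection{Related works}

\paragraph{Hamiltonian learning from thermal states.}
Table~\ref{tab} lists the closest guarantees. Maximum-entropy methods use only the expectations of the terms, with sample bounds polynomial in $n$ \cite{AAKS,Convex}. This is compatible with our results, since our $n$ is a large power of $1/\epsilon$. The algorithms of \cite{BLMT,Nar} use logarithmic-weight observables and have a temperature-dependent exponent of $1/\epsilon$. Theorem~\ref{thm:main} shows that, for bounded-strength Hamiltonians and single-qubit measurements, the exponent cannot be an absolute constant. The lower bounds of \cite{HKT,Far} apply to all measurements, so they do not distinguish measurement models. Separations such as \cite{CCHL,Rubin} concern entanglement \emph{between} copies. To our knowledge, no polynomial separation in $\epsilon$ was known for entanglement within one copy of a local Gibbs state.

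\paragraph{Learning from damaged samples.}
Goel, Kane, and Klivans \cite{GKK} showed that independently erased spins leave the sample guarantees for bounded-width Ising models essentially unchanged. Theorem~\ref{thm:noise} shows that quantum Hamiltonians lack such robustness. Appendix~\ref{app} explains why non-commutativity is essential to our example. Exponents that depend on the noise rate are familiar from population recovery \cite{PSW}, where the distribution is arbitrary rather than local.

\paragraph{Ingredients.}
We use data hiding in Bell states \cite{TDL}, local clocks as in \cite{BT}, the rapid imaginary-time growth on trees identified by Bouch \cite{Bouch}, and computation with uninitialized registers \cite{Cat}. Our cancellation uses the multilinear form of McWeeny's polynomial $3x^2-2x^3$ \cite{McW}. The hidden bits are stored in the space-time spin model \cite{DKLP,Got} of a good quantum LDPC code \cite{PK}. The random-sign prior follows Ingster's method \cite{IS}.

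\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
 & \textbf{Hamiltonians} & \textbf{Measurements} & \textbf{Copies}\\
\midrule
\cite{HKT} & bounded degree, small $\beta$ & single-qubit & $O(\epsilon^{-2}\log n)$\\
\cite{Chains} & spin chains & single-qubit & $O(\epsilon^{-2}\log n)$\\
\cite{Nar} & bounded degree & weight $O(\beta^2\log(1/\epsilon))$ & $\poly(n)\,\epsilon^{-O(\beta^2)}$\\
\cite{Yang} & lattices & radius $O(\beta^2+\beta\log(1/\epsilon))$ & $\widetilde O(\epsilon^{-2}\log n)$\\
\midrule
This work & $\mathcal F_\epsilon$ & two-qubit & $O(\epsilon^{-2})$\\
This work & $\mathcal F_\epsilon$ & single-qubit, adaptive & $>\epsilon^{-K}$\\
This work & $\mathcal F_\epsilon$ & arbitrary, after noise & $>\epsilon^{-K}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity at fixed temperature and constant success probability.}
\label{tab}
\end{table}

\subsection{Open questions}
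\begin{enumerate}
\item \emph{Bounded degree.} Can the central qubit be given bounded degree, or the whole example be placed on a lattice?
\item \emph{Fixed locality.} Both $w$ and $\beta$ grow with $K$ here. Does the optimal single-qubit exponent diverge with $\beta$ at fixed $w$?
\item \emph{A hierarchy.} Is there a similar separation between $r$-qubit and larger measurements for every $r$?
\end{enumerate}

\section{Preliminaries and Reduction to Erasures}

\subsection{The collision norm}
For a state $\bm\omega$ and Hermitian operators on its support, let
\[
 \langle\bm Y,\bm Y'\rangle_{\bm\omega}=\Tr(\bm Y\bm\omega^{-1/2}\bm Y'\bm\omega^{-1/2}).
\]
This inner product is multiplicative under tensor products, and $\langle\bm\omega,\bm Y\rangle_{\bm\omega}=\Tr\bm Y$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \norm{\bm Y}_1\le\norm{\bm Y}_{\bm\omega},\qquad
 -c\bm\omega\le\bm Y\le c\bm\omega\ \Longrightarrow\ \norm{\bm Y}_{\bm\omega}\le c.
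\end{equation}
Hence, for states with $\norm{\bm\rho_i-\bm\omega_i}_{\bm\omega_i}^2\le\delta_i$,
\begin{equation}\label{eq:tensor}
 \Bigl\lVert\bigotimes_i\bm\rho_i-\bigotimes_i\bm\omega_i\Bigr\rVert_1^2\le\exp\Bigl(\sum_i\delta_i\Bigr)-1.
\end{equation}

\subsection{Hiding a logical system in Bell pairs}
We will first construct a \emph{logical} system, consisting of the central qubit and of \emph{sites} with at most $q$ qubits each. In the \emph{$\kappa$-erasure experiment}, every site of every copy is revealed independently with probability $\kappa$ and is otherwise traced out. The learner receives the central qubits, the revealed sites, and their locations, and may then perform any measurement.

Let $t$ be odd, and define
\begin{equation}
 \bm W=\frac{\bm X\otimes\bm X+i\bm Z\otimes\bm Z}{\sqrt2},\qquad
 \bm\Gamma=\frac{\bm W^{\otimes t}+(\bm W^*)^{\otimes t}}{\sqrt2}.
\end{equation}
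The operator $\bm W$ is diagonal in the Bell basis, with eigenphases that are odd multiples of $\pi/4$. Thus $\bm\Gamma$ has eigenvalues $\pm1$, and $t$ Bell measurements determine its value.

Give each non-central logical qubit two blocks of $2t$ ancillas, with operators $\bm\Gamma_1,\bm\Gamma_2$. Let $\bm U$ apply $\bm Z$ to that qubit if $\bm\Gamma_1=-1$, and $\bm X$ if $\bm\Gamma_2=-1$. Conjugation by $\bm U$ sends the logical Paulis to
\begin{equation}\label{eq:encode}
 \widetilde{\bm X}=\bm X\bm\Gamma_1,\qquad\widetilde{\bm Y}=\bm Y\bm\Gamma_1\bm\Gamma_2,\qquad\widetilde{\bm Z}=\bm Z\bm\Gamma_2.
\end{equation}
We \emph{encode} a Hamiltonian by making these substitutions. This preserves the norm of each term and multiplies its size by at most $4t+1$. The encoded Gibbs state is obtained by applying $\mathcal E(\cdot)=\bm U(\cdot\otimes\bm I/2^{4t})\bm U^*$ to each non-central qubit of the logical Gibbs state.

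\begin{lemma}[Reduction to erasures]\label{lem:hide}
For some $t=O(p^{-1}\log(2q/\kappa))$, the $\kappa$-erasure experiment on $N$ logical copies exactly simulates both every separable measurement on $N$ encoded copies and every measurement on $N$ encoded copies subjected to $\mathcal N_p$.
\end{lemma}
\begin{proof}
Choose $t$ so that $2^{(1-t)/2}$ and $(1-p)^{2t}$ are at most $\kappa/(3q)$. Let $\mathcal D=\mathcal N_{1-\kappa/q}$. If $\mathcal D$ acts on all qubits of a site, the probability that any survives is at most $\kappa$. The erasure experiment can therefore produce copies on which $\mathcal D$ has acted on each non-central qubit.

In a product state, $|\langle\bm X\otimes\bm X\rangle|+|\langle\bm Z\otimes\bm Z\rangle|\le1$ by Cauchy--Schwarz. So $|\langle\bm W\rangle|\le2^{-1/2}$ and $|\langle\bm\Gamma\rangle|\le2^{(1-t)/2}$. For a pure product state $\bm\phi$ on one encoded qubit,
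\[
 \mathcal D^{-1}\mathcal E^*(\bm\phi)=2^{-4t-1}\Bigl(\bm I+\frac q\kappa\sum_{\bm P\in\{\bm X,\bm Y,\bm Z\}}\Tr(\bm\phi\widetilde{\bm P})\,\bm P\Bigr)\ge0.
\]
The map $\mathcal D^{-1}\mathcal E^*$ is unital. It therefore turns a separable measurement into a valid measurement on the depolarized logical copies, with the same outcome distribution.

Each operator in \eqref{eq:encode} is a combination of Pauli strings of a single weight, which exceeds $2t$. Noise after $\mathcal E$ thus equals $\mathcal E\circ\mathcal P\circ\mathcal D$, where $\mathcal P$ fixes $\bm I$ and multiplies $\bm X,\bm Y,\bm Z$ by numbers in $[0,1/3]$. Such a map is a Pauli channel.
\end{proof}

\subsection{Technical overview}
Write $z\in\{0,1\}$ for the value of the central qubit. A field multiplies the Gibbs state by $1+\eta z$, up to normalization. We want to get almost the same visible effect by reweighting hidden bits $\mathbf b$ with a factor $1+\eta\nu(\mathbf b)$ that does not involve $z$.

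\paragraph{1. Reading parities one at a time (Section~\ref{sec:reader}).}
The difficulty is that whatever couples $z$ to $\mathbf b$ can itself be measured. We build a \emph{reader}, whose partition function depends on a phase $\sum_j\theta_jx_j$, where each $x_j$ is a parity of $O(s)$ bits. The dependence has size $e^{-O(s)}$, yet a partly erased copy probes at most one $x_j$. We take three of the angles to be $gz$, with $g$ small. A majority polynomial then gives functions $\nu_0,\nu_1$ such that reweighting by $\nu_1$ looks like $z$ times reweighting by $\nu_0$.

\paragraph{2. Storing the hidden bits (Section~\ref{sec:memory}).}
A classical spin model makes each hidden bit available at very many locations, while keeping it hidden under erasures.

\paragraph{3. Removing the remaining traces (Section~\ref{sec:proof}).}
Reweighting by $\nu_0$ visibly disturbs a reader. Averaging over $M$ readers reduces the disturbance by $\sqrt M$, and telescoping over $d$ groups raises it to the $d$th power. Only one factor of $\nu_1$ occurs in each term, so $\eta$ can be a fixed power of $g$ however large $d$ is. Finally, we produce the reweighting through the second-order effect of many tiny coefficients with random signs. These effects add up, while the coefficients remain undetectable.

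\section{Reading Parities in Imaginary Time}\label{sec:reader}

\subsection{The reader Hamiltonian}
A \emph{classical spin} is a qubit on which all terms act diagonally. A reader lives on a complete binary tree with $V\ge3$ vertices. It has a period $L\ge8$, which is a power of two, and \emph{slots} $j=0,\dots,L/4-1$ with angles $\theta_j$. Every leaf $v$ has a slot $j(v)$ and a \emph{data bit} $d_v$, and may be \emph{disabled}. The data bit and the disabled status are functions of $O(1)$ classical spins. Put
\begin{equation}
 x_j=\bigoplus_{v:\,j(v)=j}d_v\in\{0,1\},\qquad\Phi=\sum_j\theta_jx_j.
\end{equation}

Every vertex carries a clock $\tau_v\in\mathbb Z_L$, and every internal vertex carries a register bit $R_v$. The link from a parent $v$ to its child $c$ is \emph{legal} if $\tau_c=\tau_v$, or if $\tau_v$ is odd and $\tau_c=\tau_v\pm1$. A leaf is \emph{loaded} if $\tau_v\in\{4j(v)+2,4j(v)+3\}$.

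A \emph{tick} of $v$ increases $\tau_v$ by one. It is allowed if $v$ is not disabled and all links at $v$ are legal both before and after. It has the following further effects.
\begin{itemize}
\item A leaf that becomes loaded or unloaded adds $d_v$ to its parent's register, modulo two.
\item An internal non-root vertex adds $R_v$ to its parent's register, modulo two.
\item The root $o$ acquires the phase $e^{-i\theta_jR_o}$ on the tick $4j\to4j+1$, and $e^{i\theta_jR_o}$ on the tick $4j+1\to4j+2$.
\end{itemize}
Let $\bm F_v$ be the partial isometry that implements the allowed ticks of $v$. The reader is
\begin{equation}
 \bm A=-\sum_v(\bm F_v+\bm F_v^*).
\end{equation}
A \emph{history} is an initial configuration together with a sequence of allowed forward or backward ticks. A history of $l$ ticks has \emph{weight} $1/l!$. Then $e^{-\bm A}$ is the sum over histories of weight times phase times $|\text{final}\rangle\langle\text{initial}|$. Which histories are allowed does not depend on the data bits.

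\begin{lemma}[A history probes one slot]\label{lem:reader}
Let $\mathcal W$ be a nonempty set of leaves, and fix a history in which every clock in $\mathcal W$ ends at its initial value. These clocks make a common net number $m\in\mathbb Z$ of full turns, and the following hold.
\begin{enumerate}
\item If some link is illegal, or some vertex has net displacement at most $3$ in absolute value, then $m=0$.
\item As the data bits in $\mathcal W$ vary, the final configuration stays the same, and the phase equals $c\,e^{im\varsigma\Phi}$. Here $c$ is constant, and the sign $\varsigma=\pm1$ depends on the data of at most one slot.
\item If all clocks end at their initial values, then so do all registers, and $c=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Ticks never change which links are legal. Suppose first that all links are legal, and lift the clocks to integers with neighbors differing by at most one. An even vertex agrees with all its descendants, and an odd vertex agrees with all its ancestors. Every clock is therefore within one of the root's clock, and any two net displacements differ by at most $4$. Since $L\ge8$, this gives the common value of $m$ and statement~1.

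\emph{Conserved bits.} Let $S_v$ be the parity of the data bits of the loaded leaves in the subtree of $v$. Define bits $r_v$ on internal vertices, from the bottom up, by
\begin{equation}\label{eq:invariant}
 R_v=r_v\oplus\bigoplus_{c\text{ child of }v}Y_c,\qquad
 Y_c=\begin{cases}r_c,&c\text{ internal and }\tau_c\text{ odd},\\ S_c,&\text{otherwise}.\end{cases}
\end{equation}
Every tick conserves $(r_v)$. When a leaf $v$ ticks, its ancestors are odd, so only $Y_v$ can change, and the update of the parent's register matches this change. When an internal vertex $v$ ticks, its proper descendants sit at the even endpoint of the tick, so $R_v=r_v\oplus S_v$. Then $Y_v$ switches between $S_v$ and $r_v$, which again matches the update. In particular, if all clocks return, so do all registers.

\emph{Phases.} At a tick of the root, all other clocks sit at its even endpoint. The phase of that tick is thus determined by $r_o$ and the data, and a backward tick cancels the corresponding forward tick. The two phase-carrying ticks of slot $j$ see $R_o=r_o$ and $R_o=r_o\oplus x_j$. A full turn therefore contributes $e^{i\varsigma\Phi}$, where $\varsigma=(-1)^{r_o}$. Let $c$ be the phase of the root's net displacement after $m$ full turns are removed. This proves statement~3. Fix $v\in\mathcal W$, with initial clock value $\tau$. Both ends of the remaining displacement are root values compatible with $\tau_v=\tau$. So that displacement is empty if $\tau$ is odd, and otherwise consists of ticks with even endpoint $\tau$.

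\emph{Changing the data.} Flip $d_v$. If $v$ is loaded at $\tau$, also flip $r$ on every ancestor of $v$. By \eqref{eq:invariant}, the registers are unchanged in every legal clock configuration with $\tau_v=\tau$. Hence the initial configuration, the final configuration, and $c$ are unchanged. The sign $\varsigma$ changes only if $v$ is initially loaded. In a legal configuration the clocks span at most three consecutive values, so all loaded leaves belong to one slot. This proves statement~2.

If some links are illegal, their endpoints never tick. Delete these links. The resulting components evolve independently, and each contains a vertex that never ticks. Extend the clocks of one component to the whole tree by copying values across the missing links. Its history becomes a fully legal history with $m=0$, to which the preceding argument applies.
\end{proof}

Let $Z_m$ be the total weight of the histories that return to their initial configuration after $m$ turns. It depends on the classical spins only through the set of disabled leaves. Since the trace is real, Lemma~\ref{lem:reader} gives
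\begin{equation}\label{eq:trace}
 \Tr e^{-\bm A}=\sum_mZ_m\cos(m\Phi).
\end{equation}

\begin{lemma}[Weights]\label{lem:weights}
The total weight of all histories is at most $(2L)^Ve^{2V}$. For $Q\ge2$, the histories in Lemma~\ref{lem:reader} with $|m|\ge Q-1$ have total weight at most $(2L)^Ve^{(6-2Q)V}$. If no leaf is disabled, histories with only forward ticks contribute at least $(4L)^{-LV}$ to $Z_1$.
\end{lemma}
\begin{proof}
There are at most $(2L)^V$ configurations and $2V$ choices for each tick. If $|m|\ge Q-1$, each vertex ticks at least $8(Q-1)-4\ge2Q$ times, and
\[
 \sum_{l\ge2QV}\frac{(2V)^l}{l!}\le e^{-2QV+2eV}.
\]
For the lower bound, view $1/l!$ as the volume of ordered tick times in $[0,1]$. Start with all clocks at zero, and divide $[0,1]$ into $L$ equal intervals. In interval $\tau$, let each vertex tick from $\tau$ to $\tau+1$. Proceed level by level, downward for even $\tau$ and upward for odd $\tau$. Give the vertices of height $i$ a subinterval of length $2^{-i-1}/L$, in which they may tick in any order. Since $\sum_v(\operatorname{height}(v)+1)\le2V$, these schedules have volume at least $(4L)^{-LV}$.
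\end{proof}

\subsection{A cancellation that survives one probe}\label{sec:program}
Let $Q\ge4$ be a power of two, let $k=3+2\log_2Q$, and let $0<g<1$. Write $\mathbf x\in\{0,1\}^k$ as $(x_1,x_2,x_3,y,y')$, where $y,y'\in\{0,\dots,Q-1\}$ are given in binary. Set
\begin{equation}\label{eq:flux}
 \Phi_z(\mathbf x)=gz(x_1+x_2+x_3)+\frac{2\pi}Q(y+y').
\end{equation}
This has the form $\sum_j\theta_jx_j$. Define
\begin{equation}
\begin{gathered}
 \alpha_j=2(1-x_j),\qquad\psi_j=\frac{2(2x_j-1)}{e^{ig}-1},\qquad\pi_0=\alpha_1\alpha_2\alpha_3,\\
 \pi_1=\psi_1\psi_2\alpha_3+\psi_1\alpha_2\psi_3+\alpha_1\psi_2\psi_3-2\psi_1\psi_2\psi_3,\qquad
 \nu_\iota=\operatorname{Re}\bigl(\pi_\iota e^{-2\pi i(y+y')/Q}\bigr).
\end{gathered}
\end{equation}
Neither $\nu_0$ nor $\nu_1$ depends on $z$. We have $|\nu_0|\le8$ and $|\nu_1|=O(g^{-3})$.

\begin{lemma}\label{lem:program}
Let $\mathbf x$ be uniform and $z\in\{0,1\}$. For $|m|\le Q-2$ and every function $f$ of a single bit of $\mathbf x$,
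\begin{equation}
 \E\bigl[(\nu_1-z\nu_0)\,f\,e^{im\Phi_z}\bigr]=0.
\end{equation}
Moreover, $\E[\nu_0\cos(m\Phi_z)]$ equals $1/2$ if $m\equiv\pm1\pmod Q$, and is zero otherwise.
\end{lemma}
\begin{proof}
By complex conjugation, it suffices to prove the first claim with the real part omitted from $\nu_\iota$. The function $f$ does not involve one of $y,y'$, and averaging over that variable gives zero unless $m=1$. It also does not involve two of $x_1,x_2,x_3$, say $x_2$ and $x_3$. Now $\E[\alpha_je^{igzx_j}]=1$ and $\E[\psi_je^{igzx_j}]=z$. Averaging over $x_2,x_3$ therefore turns $\pi_0$ into $\alpha_1$, and $\pi_1$ into
\[
 (2z-2z^2)\psi_1+z^2\alpha_1=z\alpha_1.
\]
The second claim follows because $\nu_0$ is supported on $x_1=x_2=x_3=0$.
\end{proof}

\section{A Thermal Memory That Keeps a Secret}\label{sec:memory}

We use the following theorem of Panteleev and Kalachev \cite{PK}. There is $c>0$ such that, for infinitely many $s$, there are binary matrices $H_X,H_Z$ with $s$ columns and uniformly bounded row and column weights satisfying three conditions:
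\begin{itemize}
\item $H_ZH_X^{\mathsf T}=0$;
\item $\ker H_X\ne\row H_Z$;
\item every vector in $\ker H_Z\setminus\row H_X$ or in $\ker H_X\setminus\row H_Z$ has weight at least $cs$.
\end{itemize}
Delete redundant rows, and fix $\ell\in\ker H_X\setminus\row H_Z$. All vectors in this section are over $\mathbb F_2$.

A \emph{memory} consists of classical spins $u_1,\dots,u_T\in\mathbb F_2^s$, called \emph{layers}, and vectors $v_1,\dots,v_{T-1}$ indexed by the rows of $H_X$. Its \emph{defects} are $D=(\sigma_t,e_t)_t$, where
\begin{equation}
 \sigma_t=H_Zu_t,\qquad e_t=u_t+u_{t+1}+H_X^{\mathsf T}v_t.
\end{equation}
Its energy is $J|D|$, and $P_{\rm mem}\propto e^{-J|D|}$ is its Gibbs law. Layer $t$ is \emph{clean} if $\sigma_t=0$. The \emph{secret} is $b=\ell\cdot u_t$ for the first clean layer $t$, or for $t=1$ if no layer is clean.

A \emph{flip} is a defect-free configuration with secret $1$. All its layers satisfy $\ell\cdot u_t=1$. Adding a flip to any configuration preserves the defects and changes the secret.

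\begin{lemma}\label{lem:memory}
There is an absolute constant $C$ such that the following hold for $J\ge C$, with $\delta_1=2Ts(Ce^{-J})^{cs}$ and $\delta_2=2Ts(C\kappa)^{cs}$.
\begin{enumerate}
\item With probability at least $1-\delta_1$, every clean layer satisfies $\ell\cdot u_t=b$.
\item Each layer is clean with probability at least $2^{-s}$. For layers more than $s$ apart, the indicators of being clean have covariance at most $\delta_1$ in absolute value.
\item If each spin is revealed independently with probability $\kappa$, then with probability at least $1-\delta_2$ some flip vanishes on all revealed spins.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $H_Z$ has full row rank, the possible defect patterns are exactly the solutions of
\begin{equation}\label{eq:defects}
 H_Ze_t=\sigma_t+\sigma_{t+1}.
\end{equation}
Their probabilities are proportional to $e^{-J|D|}$. Call two defect locations adjacent if they occur in a common scalar equation of \eqref{eq:defects}. This graph has bounded degree and at most $2Ts$ vertices. Each connected component of a solution is again a solution.

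Let $D,D'$ be independent patterns. A given connected set $\mathcal C$ is a component of $D\cup D'$ with probability at most $(3e^{-J})^{|\mathcal C|}$. Indeed, there are at most $3^{|\mathcal C|}$ choices for the two restrictions to $\mathcal C$, and deleting them is an injection that raises the probability by a factor of at least $e^{J|\mathcal C|}$. The number of connected sets of size $l$ through a given vertex is $e^{O(l)}$. So, except with probability $\delta_1$, all components of $D\cup D'$ have size below $cs$.

On this event, let $t<t'$ be clean layers. The contribution of each component of $D$ to $e_t+\dots+e_{t'-1}$ lies in $\ker H_Z$ and has weight below $cs$. It therefore lies in $\row H_X$. Thus $u_t+u_{t'}\in\row H_X$, which proves statement~1.

The probability that $\sigma_t=0$ is the average over $y$ of $\E(-1)^{y\cdot\sigma_t}$. Each of these expectations is nonnegative by the first Griffiths inequality \cite{KS}, since all couplings are ferromagnetic. The term $y=0$ gives the bound $2^{-s}$. For the covariance we use a swapping argument as in \cite{vdB}. Exchange $D$ and $D'$ on the components of $D\cup D'$ that meet the locations of $\sigma_t$. This is a measure-preserving involution that exchanges $\sigma_t$ and $\sigma'_t$. When all components are small, it leaves layers at distance greater than $s$ untouched. This proves statement~2.

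For statement~3, suppose no flip vanishes on the revealed spins. The secret is linear on defect-free configurations. By duality it equals there a form $\sum_t(\lambda_t\cdot u_t+\gamma_t\cdot v_t)$ supported on revealed spins. Evaluate this form on the configuration with $u_t=H_X^{\mathsf T}y$, $v_{t-1}=v_t=y$, and all other spins zero. That configuration is defect-free with secret zero, so
\begin{equation}\label{eq:dual}
 H_X\lambda_t=\gamma_{t-1}+\gamma_t,\qquad\gamma_0=\gamma_T=0.
\end{equation}
Define adjacency of spins through these equations. Except with probability $\delta_2$, all connected sets of revealed spins have size below $cs$. Each component of $(\lambda,\gamma)$ satisfies \eqref{eq:dual}, so its contribution to $\sum_t\lambda_t$ lies in $\ker H_X$. By its weight, it lies in $\row H_Z$. The form therefore vanishes whenever $v=0$ and all layers equal the same $u\in\ker H_Z$. But some such $u$ has $\ell\cdot u=1$, a contradiction.
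\end{proof}

\section{The Hard Family and Proofs of Main Theorems}\label{sec:proof}

\subsection{Construction}\label{sec:family}
Fix $K$, and let $s\to\infty$ along the available code lengths. With $Q$ and $k$ as in Section~\ref{sec:program}, set
\begin{equation}
 g=e^{-\sqrt Q\,s},\qquad\eta=g^5,\qquad d=28K,\qquad M=\lceil g^{-1/2}\rceil,\qquad S=\lceil g^{-16K}\rceil.
\end{equation}
The symbol $\B$ denotes a bound $e^{Cs}$, where $C$ is at most a fixed polynomial in $K$ and $\log Q$. It may change from line to line, and never depends on $J$, $T$, or $\kappa$. Only finitely many such polynomials occur. We may thus fix $Q\le\poly(K)$ so that, throughout,
\begin{equation}\label{eq:Q}
 \B\le g^{-1/4},\qquad e^{-Qs}\le g^{7K+4}.
\end{equation}

\paragraph{Sensors.}
There are $d$ groups of $M$ \emph{units}. A unit consists of $k$ memories and one reader, called its \emph{sensor}, of period $L=O(k)$. Each memory is assigned its own slot, with leaves carrying the data $\ell_iu_{1,i}$ for $i=1,\dots,s$. The angles are those of \eqref{eq:flux}, controlled by the central qubit. For each coordinate of $\sigma_1$ in each memory there is one more leaf, with data zero, which is disabled when that coordinate equals one. In all readers, unused slots have angle zero, and leaves with data zero complete the tree.

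\paragraph{Drivers.}
Let $\mathcal X$ be the collection of nonempty sets of at most $7Kdk$ memories, and put $T=1+(s+1)S|\mathcal X|$. For each $\chi\in\mathcal X$ there are $S$ readers, called \emph{drivers}. Give each driver its own layer index $t>1$, with any two indices more than $s$ apart.

A driver has $L=8$ and $\theta_0=\pi$, and all its leaves are in slot $0$. For each memory in $\chi$, it has leaves with data $\ell_iu_{t,i}$ and leaves with data $f_i\sigma_{t,i}$. Here each $f_i$ is a \emph{fresh} classical spin that is used nowhere else. The root ticks $2\to3$ and $6\to7$ are multiplied by real amplitudes $a$ and $a'$.

\paragraph{The family.}
Since $\log T\le\poly(K)s$, we can fix $J$ and $\log(1/\kappa)$ of size $\poly(K)$ so that $\delta_1,\delta_2\le g^{16K}$. The logical Hamiltonian is
\begin{equation}
 \bm G=hz+\sum_{\rm memories}J|D|+\sum_{\rm sensors}\bm A+\sum_{\rm drivers}\bm A.
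\end{equation}
Its unknown parameters are $h\in[-1,1]$ and the driver amplitudes, each in $[-g^{8K},g^{8K}]$.

A leaf with data $\ell_iu_{t,i}$ forms one site together with the spin $u_{t,i}$. Every other tree vertex, and every other non-central classical spin, is a site by itself. Sites have $q=O(\log k)$ qubits. Each term touches $O(1)$ sites, and each site meets $O(1)$ terms. The root term of a sensor is a term independent of $z$, plus $z$ times an operator of norm at most $2g$. So the central qubit has total coupling at most $2gdM=o(1)$, apart from its field.

Encode $\bm G$ as in Lemma~\ref{lem:hide}, and divide by a suitable $\beta=O(J)$. The resulting Hamiltonians have strength one and locality $w\le\poly(K)/p$, and their Gibbs states are the encodings of $e^{-\bm G}/\Tr e^{-\bm G}$. They form $\mathcal F_\epsilon$, where
\begin{equation}
 \epsilon=\eta/(8\beta).
\end{equation}
The number of qubits is at most $\epsilon^{-\poly(K)}$. For Theorem~\ref{thm:main} alone, take $p=1/2$.

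Given the classical spins, including $z$, the readers are in independent Gibbs states. Each reader multiplies the law of the classical spins by its partition function. Every reader has dimension at most $\B$ and norm at most $\log\B$. It is also traceless, so its partition function lies in $[1,\B]$.

Let $P_{\rm ref}$ be the law of the classical spins when $h=0$ and all driver amplitudes vanish. In this case the root of a driver is confined to four consecutive clock values. Lemma~\ref{lem:reader} then gives $m=0$, so the driver's partition function is constant. Under $P_{\rm ref}$, the fresh spins are therefore uniform and independent of everything else. The units are independent given $z$, each with density at most $\B$ relative to $P_{\rm mem}^{\otimes k}$.

\subsection{Imitating a field}
Call a set of revealed sites \emph{good} if every memory has a flip that vanishes on its revealed spins. Fix a good set, and one such flip for each memory. These flips partition the memory configurations of a unit into \emph{orbits} of size $2^k$. The members of an orbit are equally likely under $P_{\rm mem}^{\otimes k}$, and are indexed by their secrets $\mathbf b\in\{0,1\}^k$. An orbit determines all defects and all revealed memory spins.

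For a function $F$ of the secrets of unit $i$, define
\begin{equation}
 \Omega_i^z[F]=\frac1{\mathcal Z_z}\,\E_{\rm mem}\Bigl[F(\mathbf b)\,|\text{orbit}\rangle\langle\text{orbit}|\otimes\Tr_{\rm erased}e^{-\bm A}\Bigr].
\end{equation}
Here $\bm A$ is the unit's sensor, and $\mathcal Z_z\in[1,\B]$ makes $\bm\omega_i^z=\Omega_i^z[1]$ a state. The map $\Omega_i^z$ is linear and positive.

\begin{lemma}[One sensor]\label{lem:sensor}
For $z\in\{0,1\}$,
\begin{equation}
 \norm{\Omega_i^z[\nu_1-z\nu_0]}_1=O(g^{-3}e^{-Qs}).
\end{equation}
The number $\mu=\Tr\Omega_i^1[\nu_0]$ is independent of $i$ and of the revealed set, and $\mu\ge1/\B$.
\end{lemma}
\begin{proof}
Fix an orbit, and let $\mathcal W$ be the set of erased leaves. It is nonempty, because a flip is nonzero on the first layer. Members of the orbit have the same disabled leaves, and their data differ only on $\mathcal W$. The partial trace retains only histories in which the clocks in $\mathcal W$ return. By Lemma~\ref{lem:reader}, each such history contributes a fixed operator times $e^{im\varsigma\Phi}$, where $\varsigma$ depends on at most one bit of $\mathbf b$.

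If $m\ne0$, no leaf is disabled. The first layers are then clean, so $\Phi=\Phi_z(\mathbf b)$. If $m=0$, the value of $\Phi$ is irrelevant. Split the average over $\mathbf b$ according to the bit that determines $\varsigma$. Lemma~\ref{lem:program} shows that histories with $|m|\le Q-2$ contribute zero. By Lemma~\ref{lem:weights}, the others have total weight at most $e^{-Qs}$, since $V\ge s$, $L=O(\log Q)$, and $Q$ is large.

By \eqref{eq:trace} and Lemma~\ref{lem:program}, every $m$ contributes nonnegatively to $\mu$. All $k$ first layers are clean with probability at least $2^{-ks}$, and then $Z_1\ge1/\B$.
\end{proof}

For group $j$, and then for the secrets of all units together, set
\begin{equation}\label{eq:nu}
 \bar\nu_{\iota,j}=\frac1{\mu M}\sum_{i\in\text{group }j}\nu_\iota(\mathbf b_i),\qquad
 \nu=\sum_{j=1}^d\bar\nu_{1,j}\prod_{j'<j}(1-\bar\nu_{0,j'}).
\end{equation}
Let $\norm{\cdot}_F$ be the sum of the absolute values of the Boolean Fourier coefficients. This norm is submultiplicative and bounds the supremum norm. Thus $\norm\nu_F\le\B g^{-3}$, and
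\begin{equation}\label{eq:wiener}
 \norm{\eta\nu}_F\le g,\qquad\deg\nu\le dk.
\end{equation}

Consider two laws for the classical spins,
\[
 P_0\propto(1+\eta z)P_{\rm ref},\qquad P_1\propto(1+\eta\nu)P_{\rm ref}.
\]
In both cases, put the readers in their conditional Gibbs states, with zero driver amplitudes. Call the resulting states $\bm\varrho_0$ and $\bm\varrho_1$. The first is the logical Gibbs state with $h=-\log(1+\eta)$.

\begin{proposition}\label{prop:ideal}
For $N\le g^{-6K}$, the outputs of the $\kappa$-erasure experiment on $\bm\varrho_0^{\otimes N}$ and $\bm\varrho_1^{\otimes N}$ are at trace distance $o(1)$.
\end{proposition}
\begin{proof}
Except with probability $NdMk\delta_2=o(1)$, the revealed set of every copy is good. Condition on these sets, and consider one copy.

By Lemma~\ref{lem:reader} with $m=0$, the revealed part of a driver does not depend on the data of its erased leaves. It is therefore determined by the orbits and the fresh spins. The latter are independent and uniform under both laws. So it suffices to compare the joint states of $z$, the orbits, and the revealed parts of the sensors.

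Let $p_z=P_{\rm ref}(z)$, $\Omega=\sum_zp_z|z\rangle\langle z|\otimes\bigotimes_i\Omega_i^z$, and $\bm\omega=\Omega[1]$. The two states are
\[
 \bm\rho_0=\frac{(1+\eta z)\bm\omega}{1+\eta p_1},\qquad\bm\rho_1\propto\bm\omega+\eta\,\Omega[\nu].
\]
Replace each $\bar\nu_{1,j}$ in \eqref{eq:nu} by $z\bar\nu_{0,j}$. The other factors involve other units and are bounded by $\B$. By Lemma~\ref{lem:sensor} and \eqref{eq:Q}, this changes $\Omega[\nu]$ by at most $g^{7K}$ in trace norm. The sum now telescopes to $z[1-\prod_j(1-\bar\nu_{0,j})]$. Hence $\bm\rho_1$ is within $O(g^{7K})$ of
\begin{equation}
 \bm\rho_1'=\bm\rho_0-\frac{\eta p_1}{1+\eta p_1}\,|1\rangle\langle1|\otimes\bigotimes_{j=1}^d\bm\Delta_j,
\end{equation}
where, with $i,i'$ ranging over group $j$,
\begin{equation}\label{eq:Delta}
 \bm\Delta_j=\frac1M\sum_i\Bigl(\bm\omega_i^1-\frac{\Omega_i^1[\nu_0]}\mu\Bigr)\otimes\bigotimes_{i'\ne i}\bm\omega_{i'}^1.
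\end{equation}
Each parenthesis is traceless, and $\eta\prod_j|1-\bar\nu_{0,j}|\le\eta\B\le1$. So $\bm\rho_1'$ is a state.

Tracelessness also makes the $M$ summands in \eqref{eq:Delta} orthogonal for the inner product of $\bigotimes_i\bm\omega_i^1$. By \eqref{eq:holder}, each has norm at most $1+8/\mu$. The squared norm of $\bm\Delta_j$ is therefore at most $\B/M\le g^{1/4}$. Since $\bm\rho_0$ gives $z=1$ probability at least $p_1$,
\begin{equation}
 \norm{\bm\rho_1'-\bm\rho_0}_{\bm\rho_0}^2\le g^{d/4}=g^{7K}.
\end{equation}
As $Ng^{7K}=o(1)$, the claim follows from \eqref{eq:tensor} and the triangle inequality.
\end{proof}

\subsection{Producing the bias with undetectable coefficients}

\begin{proposition}\label{prop:drive}
There is a distribution on admissible driver amplitudes such that, with $h=0$ and $N\le g^{-6K}$,
\begin{equation}
 \Bigl\lVert\E\bigl(e^{-\bm G}/\Tr e^{-\bm G}\bigr)^{\otimes N}-\bm\varrho_1^{\otimes N}\Bigr\rVert_1=o(1).
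\end{equation}
The amplitudes are drawn once and shared by all $N$ copies.
\end{proposition}
\begin{proof}
\emph{Choosing the amplitudes.}
Truncate the Taylor series of $\log(1+\eta\nu)$ at order $7K$. By \eqref{eq:wiener}, the error is at most $g^{7K}$. The result has the form
\[
 U=U_\emptyset+\sum_{\chi\in\mathcal X}U_\chi(-1)^{b_\chi},\qquad\norm U_F\le2g,
\]
where $b_\chi$ is the parity of the secrets in $\chi$.

Consider a driver with $|a|=|a'|\le1$, and let $x$ be the parity of its data. A closed history with $m$ turns crosses each of the two special ticks a number of times congruent to $m$ modulo two. Its partition function is therefore
\[
 Z_{\rm even}(|a|)+\operatorname{sign}(aa')(-1)^xZ_{\rm odd}(|a|).
\]
Lemma~\ref{lem:weights} gives $Z_{\rm even}\le\B$ and $Z_{\rm odd}\ge a^2/\B$. Also $Z_{\rm odd}(0)=0$. By continuity, for every $|\lambda|\le1/\B$ there are amplitudes with $a^2\le\B|\lambda|$ that make this partition function proportional to $e^{\lambda(-1)^x}$.

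Call a driver clean if all the layers it reads are clean. Let $p_\chi$ be the expected fraction of clean drivers of type $\chi$, for independent memories with law $P_{\rm mem}$. Lemma~\ref{lem:memory} gives $p_\chi\ge1/\B$. Give each driver of type $\chi$ the coupling $\lambda=U_\chi/(Sp_\chi)$. Its amplitudes satisfy
\begin{equation}\label{eq:amplitude}
 a^2\le\B|U_\chi|/S\le g^{16K},
\end{equation}
and so are admissible. Finally, multiply both amplitudes of each driver by a uniform sign $\xi$, independently across drivers. These signs do not change the partition functions, and hence do not change the law of the classical spins.

\emph{The classical spins.}
Their law is proportional to $e^{U'}P_{\rm ref}$, where
\[
 U'=U_\emptyset+\sum_\chi\frac{U_\chi}{p_\chi}\,Y_\chi,\qquad
 Y_\chi=\frac1S\sum_{\text{drivers of type }\chi}(-1)^x.
\]
Note that $|U'|\le2g\B\le1$. First let the memories be independent with law $P_{\rm mem}$. Except with probability $|\chi|\delta_1$, every clean driver of type $\chi$ has $x=b_\chi$. Given the memories, the fresh spins make the parities of all other drivers independent and uniform. The fraction of clean drivers has variance at most $1/S+|\chi|\delta_1$ by Lemma~\ref{lem:memory}. Consequently,
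\[
 \E\bigl|Y_\chi-p_\chi(-1)^{b_\chi}\bigr|\le\B g^{8K}.
\]
This quantity involves at most $7Kdk$ units, so the same bound holds under $P_{\rm ref}$ with a larger $\B$. Summing over $\chi$ gives
\[
 \E_{\rm ref}|U'-\log(1+\eta\nu)|=O(g^{7K}).
\]
Both functions are bounded by one. The law of the classical spins is thus within $O(g^{7K})$ of $P_1$ in total variation. Over $N$ copies the error is $o(1)$.

\emph{The states of the drivers.}
Condition on the classical spins of all $N$ copies. The signs $\xi$ remain independent and uniform. Fix one driver. Let $\bm\tau_c+\bm Y_c(\xi)$ be its state in copy $c$, where $\bm\tau_c\ge\bm I/\B$ is the state at zero amplitudes. The perturbation of its Hamiltonian is linear in $\xi$ and has norm $O(|a|)$. Taylor expansion gives
\[
 \norm{\bm Y_c(\xi)}_{\bm\tau_c}\le\B|a|,\qquad\norm{\E_\xi\bm Y_c(\xi)}_{\bm\tau_c}\le\B a^2.
\]
For independent signs $\xi,\xi'$, put $y_c=\langle\bm Y_c(\xi),\bm Y_c(\xi')\rangle_{\bm\tau_c}$. Then $|y_c|\le\B a^2$ and $|\E y_c|\le\B a^4$. Since $N\B a^2\le1$,
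\begin{equation}
 \Bigl\lVert\E_\xi\bigotimes_c\bigl(\bm\tau_c+\bm Y_c(\xi)\bigr)-\bigotimes_c\bm\tau_c\Bigr\rVert^2_{\otimes_c\bm\tau_c}
 =\E\prod_c(1+y_c)-1\le N^2\B a^4.
\end{equation}
By \eqref{eq:amplitude}, these bounds sum over all drivers to at most $N^2\B/S=o(1)$. So by \eqref{eq:tensor}, all drivers may be replaced by their zero-amplitude states, with error $o(1)$ uniformly in the classical spins. The conditional states of the sensors do not depend on the amplitudes. Together with the previous step, this proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:noise}}

\begin{proof}[Lower bounds]
The Pauli $\bm Z$ on the central qubit has coefficient $-h/(2\beta)$. Compare the Hamiltonian with $h=-\log(1+\eta)$ and zero amplitudes against the random Hamiltonian of Proposition~\ref{prop:drive}, which has $h=0$. Their central coefficients differ by more than $2\epsilon$. A successful learner therefore distinguishes the two cases, with probability at least $2/3$ in each.

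Suppose $N\le\epsilon^{-K}$. For large $s$, this implies $N\le g^{-6K}$. By Propositions~\ref{prop:ideal} and~\ref{prop:drive}, the two erasure experiments are at trace distance $o(1)$. By Lemma~\ref{lem:hide}, neither separable measurements nor measurements on noisy copies can distinguish the cases with that probability.
\end{proof}

\begin{proof}[Upper bound]
The unknown part of each driver has norm $O(g^{8K})$ and is off-diagonal only in its own root clock. Different drivers thus affect different Pauli coefficients, and every coefficient except the central field is known in advance to within $\epsilon$.

Measure $z$. Measure also the operators $\widetilde{\bm Z}$ of the first layer of each memory, using one single-qubit measurement and $t$ Bell measurements apiece. From the outcomes, compute
\[
 \Lambda=\prod_{\rm sensors}\frac{\Tr e^{-\bm A}|_{z=1}}{\Tr e^{-\bm A}|_{z=0}}.
\]
This takes polynomial time, since each sensor has dimension at most $\B\le1/\epsilon$. We have $|\log\Lambda|\le2gdM\le1$. Given all other classical spins, the odds of $z=1$ are $e^{-h}\Lambda$. Therefore
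\begin{equation}
 e^{-h}=\frac{\E[z]}{\E[(1-z)\Lambda]}.
\end{equation}
Both random variables are bounded, and both means exceed an absolute positive constant. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/\delta))$ copies determine $h$ to within $\epsilon$ with probability $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:body}]
The Pauli coefficients of a norm-one observable on $r$ qubits have $\ell_1$-norm at most $2^r$. Random single-qubit Pauli measurements estimate all weight-$\le r$ Pauli expectations to within $2^{-r}\epsilon^{K/4}$ from $O(12^rr\,\epsilon^{-K/2}\log n)$ copies \cite{HKP}. By Theorem~\ref{thm:main}, this number must exceed $\epsilon^{-K}$. Since $\log n=O_K(\log(1/\epsilon))$, the claim follows.
\end{proof}

\appendix
\section{The Commuting Case}\label{app}

Suppose $\bm H=\bm H'+z(h+\bm V)$ is $w$-local of strength one. Assume that $\bm V$ is known, that $\bm H'$ and $\bm V$ act trivially on the central qubit, and that $[\bm H',\bm V]=0$. Then
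\begin{equation}
 \Tr(\bm\rho_{\bm H}z)=e^{-\beta h}\Tr\bigl(\bm\rho_{\bm H}(1-z)e^{-\beta\bm V}\bigr).
\end{equation}
For $\bm O=\sum_{\bm P}o_{\bm P}\bm P$, let $\norm{\bm O}_*=\sum_{\bm P}|o_{\bm P}|\,(3/(1-p))^{|\bm P|}$. Random single-qubit Pauli measurements on a noisy copy give an unbiased estimate of $\Tr(\bm\rho_{\bm H}\bm O)$ bounded by $\norm{\bm O}_*$. This norm is submultiplicative, so
\[
 \lVert e^{-\beta\bm V}\rVert_*\le\exp\bigl(\beta\,(6/(1-p))^w\bigr).
\]
Hence $O_{w,\beta,p}(\epsilon^{-2})$ noisy copies and single-qubit measurements determine $h$, whatever the degree of the central qubit. Data hiding, noise, and high degree therefore do not change the rate by themselves. The lower bounds depend on the non-commuting dynamics of the readers.

\end{document}
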